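# Rearrangements of CUD sequences for MCMC sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** Markov chain Monte Carlo (MCMC) can be driven by a completely uniformly distributed (CUD) sequence in place of an IID one. The numbers are often permuted, thinned or reused on their way to the sampler. This paper determines which of these rearrangements are safe, among all that use each number boundedly often. A rearrangement preserves the CUD property exactly when it uses a positive fraction of the input, is local, and has pattern counts of zero entropy. It preserves a rate of convergence for the discrepancies exactly when those counts are constant to within that rate. In particular, a permutation preserves a rate only if nearly all of its steps have one bounded stride. We also characterize the injections of the positive integers that preserve normality, removing the monotonicity assumption from the Kamae–Weiss theorem.

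**AMS subject classifications:** Primary 11K45; secondary 65C40, 11K16, 11K38, 37A35.

**Keywords and phrases:** completely uniformly distributed, discrepancy, entropy, normal numbers, quasi-Monte Carlo.

## 1. Introduction

An IID sequence can be read in any fixed order and it remains IID. Users of MCMC rely on this when they fill a matrix by columns instead of rows, or change which number updates which parameter. Quasi-Monte Carlo (QMC) versions of MCMC replace the IID numbers by a CUD or weakly CUD (WCUD) sequence. That gives consistent estimates on finite state spaces (Owen and Tribble, 2005) and, under further conditions, on continuous ones (Chen, Dick and Owen, 2011). But now the order matters.

Tribble and Owen (2008) rearrange their driving sequences in several ways. They shift them cyclically, pass through a generator several times at different offsets, and permute the shuffled points of Liao (1998) within blocks. Each operation gets its own justification. We ask for the complete list: which rearrangements can be applied to every CUD sequence? Since accuracy is the reason for using QMC, we also ask which ones retain the rate at which the discrepancies vanish.

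The answers are easiest to state when no number is used twice. Write out the input, and draw an arrow from each number that is used to the one used next. The CUD property survives exactly when a positive fraction of the input is used, long arrows are rare, and the picture, scanned from left to right, has zero entropy. A rate $\epsilon_N$ survives exactly when all but a fraction $O(\epsilon_N)$ of the inputs carry the same short arrow. There is a wide gap between these conditions. Swapping adjacent pairs always preserves consistency, yet it can turn discrepancies of nearly $1/N$ in every dimension into ones that vanish arbitrarily slowly.

An outline follows. Section 2 gives background and Section 3 has three lemmas. In Section 4, Theorem 1 characterizes the rearrangements that preserve the (W)CUD property. In Section 5, Lemma 4 bounds the worst case discrepancy of the output from both sides, and Theorem 2 characterizes the rearrangements that preserve a rate. For injective rearrangements, a single four state sampler detects every failure of either kind. Section 6 asks whether entropy can be measured in the order in which the arrows are followed, and finds two sharp moment conditions. Section 7 treats infinite sequences and normal numbers. Section 8 has examples and Section 9 discusses the limits of the results.

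We end this introduction with related work. The closest result is the theorem of Weiss (1971) and Kamae (1973): an *increasing* sequence of indices preserves normality if and only if it has positive lower density and zero entropy. Bergelson, Downarowicz and Vandehey (2022) extend it to subsets of amenable semigroups. Those results concern selection, without reordering or reuse, and give no rates. Rauzy (1976) and Bergelson and Downarowicz (2025) study arithmetic operations. Du and He (2024) show that concatenation preserves (W)CUD arrays. Our sufficiency proofs use the disjointness theorem of Furstenberg (1967), as is usual in this subject. We know of no earlier classification of nonmonotone rearrangements, or of those that preserve a rate.

## 2. Background

### 2.1. CUD arrays

An array $u$ has a row $(u_i)_{i\in\mathbb Z_N}$ of numbers in $[0,1)$ for each $N$ in an infinite set. Limits are taken through that set and we suppress $N$ from the notation. Let $D^{*d}(u)$ be the star discrepancy of the $N$ tuples $(u_i,\dots,u_{i+d-1})$. Reading indices cyclically changes the usual definition by $O(d/N)$.

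The array is *CUD* if $D^{*d}(u)\to0$ for every $d$. A random array is *WCUD* if this holds in probability. In both cases it is enough to check one box at a time (Tribble and Owen, 2008, Lemma 1). We say that $u$ has *low discrepancy* if, for every $k$,
$$D^{*k}(u)\le (\log N)^{2k+1}/N\tag{1}$$
for all large $N$. Levin (1999) constructs sequences of this kind, and their existence also follows from Lemma 4. When we build a counterexample along a subsequence, the other rows are taken from a low discrepancy array.

### 2.2. Rearrangements

**Definition 1.** *A rearrangement is a sequence of maps $\sigma:\mathbb Z_M\to\mathbb Z_N$, with $M=M(N)\to\infty$, under which each index has at most $R$ preimages, for a constant $R$. Its output $v=u\circ\sigma$ has entries $v_t=u_{\sigma(t)}$.*

The *jumps* are $\Delta_t=\sigma(t+1)-\sigma(t)$, represented in $(-N/2,N/2]$. They are *tight* if
$$\lim_{J\to\infty}\limsup_N M^{-1}\#\{t:|\Delta_t|>J\}=0.$$

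A *pattern* is a vector $p\in\mathbb Z^d$, $d\ge2$, with distinct entries and $p_1=0$. Let $\mathcal P(d,J)$ be the set of patterns with all $|p_k|\le J$. The *pattern counts* are
$$n_p(i)=\#\{t:\sigma(t+k-1)=i+p_k,\ k=1,\dots,d\}\in\{0,\dots,R\},$$
and $\bar n_p$ is their average over $i\in\mathbb Z_N$. For $N>2J$ put
$$\lambda(d,J)=1-\frac1M\sum_{p\in\mathcal P(d,J)}\sum_i n_p(i),\qquad
\beta(d,J)=\lambda(d,J)+\frac1M\sum_{p\in\mathcal P(d,J)}\sum_i|n_p(i)-\bar n_p|.$$
Thus $\lambda$ is the fraction of output windows that repeat an index or stray more than $J$ from their first index. Let $\gamma_\ell$ be the fraction of times $t$ with $\sigma(t+\ell)=\sigma(t)$.

Let $r_k(x)$ be $1$ or $-1$ according as the $k$th binary digit of $x$ is $0$ or $1$, and write $x_i^k=r_k(u_i)$. We test outputs with
$$T_d=\frac1M\sum_t\prod_{k=1}^d r_k(v_{t+k-1}),\qquad S_\ell=\frac1M\sum_t r_1(v_t)r_1(v_{t+\ell}).$$
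These are averages of step functions with integral zero, so
$$\max(|T_d|,|S_1|,\dots,|S_{d-1}|)\le C_d\,D^{*d}(v).\tag{2}$$

The statistic $T_2$ is itself an MCMC error. On $\{\pm1\}^2$, update the state by
$$(\omega_1,\omega_2)\mapsto\bigl(r_1(v_t),\ \omega_1r_2(v_t)\bigr).\tag{3}$$
With IID inputs this is an independence sampler for the uniform distribution. It always accepts, so no number is spent on that decision. The sample mean of $\omega_2$, which should be near zero, is $T_2+O(1/M)$.

### 2.3. Entropy

Let $w$ be an array with values in a compact set, and let $I$ be a uniform position in its row. A *limit process* of $w$ is a weak limit, along a subsequence, of the stationary processes $(w_{I+s})_{s\in\mathbb Z}$. An array is CUD exactly when its only limit process is IID uniform.

When $w$ takes finitely many values, let $h(w)$ be the supremum of the entropy rates of its limit processes. We write $H$ for Shannon entropy and $H_2$ for the binary entropy function. We use three standard facts.

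**(E1)** If $w$ is obtained by applying a fixed function to a sliding window of arrays $w^1,\dots,w^k$, then $h(w)\le\sum_lh(w^l)$.

**(E2)** If $w$ takes at most $q$ values and differs from $g$ in at most a fraction $\eta\le1/2$ of each large row, then $h(w)\le h(g)+H_2(\eta)+\eta\log q$.

**(E3)** If an IID process and a finite valued process of entropy zero are jointly stationary, then they are independent (Furstenberg, 1967).

## 3. Three lemmas

The first lemma says that the WCUD property can be checked in expectation. The argument is the classical one relating overlapping and nonoverlapping blocks (Knuth, 1998, Section 3.5).

**Lemma 1.** *Let $u$ be a random array and $I$ an independent uniform position. If $(u_I,\dots,u_{I+d-1})$ converges in law to $U[0,1]^d$ for every $d$, then $u$ is WCUD.*

*Proof.* Let $f$ be the indicator of a box minus its volume, and put $F_i=f(u_i,\dots,u_{i+d-1})$. By Jensen's inequality, for every $L$,
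$$E\Bigl(\frac1N\sum_iF_i\Bigr)^2\le E\Bigl(\frac1L\sum_{l=0}^{L-1}F_{I+ld}\Bigr)^2\to\frac1L\int f^2 .$$
Now let $L\to\infty$. □

The next lemma serves the same purpose as the joinings in proofs of Kamae's theorem.

**Lemma 2.** *Let $w$ take values in $\{0,\dots,R\}$, with $h(w)>0$. Along a subsequence there are numbers $\mu_i\in[-1,1]$ such that, for every finite nonempty $S\subset\mathbb Z$,*
$$\frac1N\sum_i\prod_{s\in S}\mu_{i+s}\to0,\qquad\text{and}\qquad\frac1N\sum_iw_i\mu_i\to c>0.\tag{4}$$

*Proof.* Take a limit process $W$ of positive entropy, and put
$$G_s=\bigl(W_s-E(W_s\mid W_{s-1},W_{s-2},\dots)\bigr)/R.$$
These are martingale differences, so $E\prod_{s\in S}G_s=0$. The past does not determine $W_0$, so $c=E(W_0G_0)=R\,E(G_0^2)>0$.

Conditioning on only $k$ past values gives variables $g_k(W_{s-k},\dots,W_s)\in[-1,1]$ that converge to $G_s$ in $L^2$. Take $\mu_i=g_k(w_{i-k},\dots,w_i)$, with $k\to\infty$ slowly enough along the subsequence that defines $W$. □

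The last lemma turns random counterexamples into ones of low discrepancy. It applies the method of Beck and Fiala (1981) in several rounds.

**Lemma 3.** *Let $\xi_1,\dots,\xi_n$ be independent with finite ranges. Let $F=\sum_\alpha F_\alpha$ be a finite sum of vector valued functions of them, with $\|F_\alpha\|_1\le1$. Suppose that each term involves at most $K$ variables and each variable enters at most $K$ terms. Then some outcome has $\|F-EF\|_\infty\le2K^3$.*

*Proof.* Color the variables with $K^2$ colors so that no term involves two of the same color. We fix one color at a time, changing the conditional expectation of $F$ by at most $2K$ in each coordinate.

Given the colors already fixed, the conditional expectation, as a function of the current color, is a constant plus $\sum_jG_j(\xi_j)$ with $\|G_j\|_1\le K$. Start from the weights $q_{ja}=\Pr(\xi_j=a)$, and call a weight floating if it lies in $(0,1)$.

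Suppose that $f>0$ weights float. At most $f/2$ of the constraints $\sum_aq_{ja}=1$ involve them. Call a coordinate heavy if the absolute values of $G_j(a)$ in that coordinate, summed over floating pairs $(j,a)$, exceed $2K$. Fewer than $f/2$ coordinates are heavy. So we can move the floating weights, preserving the constraints and the heavy coordinates of $\sum q_{ja}G_j(a)$, until one weight reaches $0$ or $1$.

Repeat until no weight floats, which selects a value for each $\xi_j$. A coordinate changes only after it stops being heavy, and then by at most $2K$ in total. □

## 4. Rearrangements that preserve consistency

**Theorem 1.** *For a rearrangement $\sigma$ the following are equivalent.*

*(a) It takes every CUD array to a CUD array.*

*(b) It takes every WCUD array to a WCUD array.*

*(c) These three conditions hold:*

- *(i) $\liminf M/N>0$;*
- *(ii) $\lim_{J\to\infty}\limsup_N\lambda(d,J)=0$ for every $d$;*
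- *(iii) $h(n_p)=0$ for every pattern $p$.*

*Proof.* Assume (c) and let $u$ be CUD. If $f$ is the indicator of a box in $[0,1]^d$ minus its volume, then
$$\Bigl|\frac1M\sum_tf(v_t,\dots,v_{t+d-1})\Bigr|\le\lambda(d,J)+\frac NM\sum_{p\in\mathcal P(d,J)}\Bigl|\frac1N\sum_in_p(i)f(u_{i+p_1},\dots,u_{i+p_d})\Bigr|.\tag{5}$$
By (E3), the two components of any limit process of $(n_p,u)$ are independent. The entries of $p$ are distinct, and $f$ is almost everywhere continuous with integral zero. So each inner average tends to zero. Letting $N\to\infty$ and then $J\to\infty$ gives (a).

Assume (a). For every $d$ and $\eta>0$ there is a $k$ such that $N\ge k$ and $D^{*k}(u)\le1/k$ imply $D^{*d}(v)\le\eta$. Otherwise rows violating this for larger and larger $k$ would form a CUD array contradicting (a). This uniform statement gives (b).

Now assume (b). By (2), $ET_d\to0$ and $ES_\ell\to0$ for every WCUD input. In the inputs below, all digits not otherwise specified are independent fair signs.

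If $M/N\to0$ along a subsequence, set the entries that $\sigma$ visits to zero. The input is WCUD and $T_2=1$. This proves (i).

For IID input $ES_\ell=\gamma_\ell$, so $\gamma_\ell\to0$. To get (ii) it remains to show that the jumps are tight. If not, then along a subsequence at least $\eta M$ times have $|\Delta_t|>J_N$, where $\eta>0$ and $J_N\to\infty$. Greedily choose at least $\eta M/(2R)$ of these times so that their values $\sigma(t)$ are distinct and their values $\sigma(t+1)$ are distinct. For the chosen times set $x^1_{\sigma(t)}=x^2_{\sigma(t+1)}$.

Any $J_N$ consecutive inputs are then IID uniform, so the input is WCUD by Lemma 1. Every term of $T_2$ has mean $0$ or $1$, and so $ET_2\ge\eta/(2R)$. This contradiction proves (ii).

Finally suppose that $h(n_p)>0$, and take $\mu_i$ from Lemma 2. Let $y_i$ be independent signs with means $\mu_i$, and set
$$x_i^1=y_i\prod_{k=2}^dx^k_{i+p_k}.$$
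Consider a nonempty product of distinct digits at fixed offsets from $i$, and let $S$ be the set of offsets of its first digits. Either the product has mean $0$ for all $i$, or $S\neq\emptyset$ and it has mean $\prod_{s\in S}\mu_{i+s}$ for all $i$. By (4) and Lemma 1 the input is WCUD.

The $t$th term of $T_d$ has mean $\mu_{\sigma(t)}$ if the window at $t$ has pattern $p$, and mean $0$ otherwise. Since $M\le RN$,
$$ET_d=\frac1M\sum_in_p(i)\mu_i\ge\frac cR-o(1).$$
This contradiction proves (iii). □

When no number is reused, pairs decide the matter. Write $e_j=n_{(0,j)}$ for $j\ne0$. This array marks the inputs from which a jump of $j$ is made.

**Corollary 1.** *An injective rearrangement preserves the CUD property if and only if $\liminf M/N>0$, its jumps are tight, and $h(e_j)=0$ for all $j$. Otherwise there is a CUD input whose rearrangement makes the sampler (3) inconsistent.*

*Proof.* Windows never repeat an index, so (ii) is equivalent to tightness. Also
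$$n_p(i)=\prod_{k<d}e_{p_{k+1}-p_k}(i+p_k),$$
so (E1) reduces (iii) to the case $d=2$.

If a condition fails, the preceding proof gives a WCUD input with $ET_2\ge\eta>0$ along a subsequence. Then $\Pr(T_2\ge\eta/2)\ge\eta/2$, so we can select outcomes with $T_2\ge\eta/2$ that form a CUD array. □

## 5. Rearrangements that preserve a rate

We first show that $\beta$ governs the worst case discrepancy of the output at finite $N$. For the lower bound we plant a correlation that $\sigma$ sees but that cancels exactly when averaged over all positions of the input.

**Lemma 4.** *Fix $d\ge2$, $J\geq 1$ and $R$. For $N>2J$, every row $u$ satisfies*
$$D^{*d}(u\circ\sigma)\le D^{*(2J+1)}(u)+\beta(d,J).\tag{6}$$
*There are also $c,C,N_0>0$, depending only on $d,J,R$, such that for $N\ge N_0$ some row $u$ satisfies (1) for all $k\le J$ and has*
$$D^{*d}(u\circ\sigma)\ge c\,\beta(d,J)-C/M.\tag{7}$$

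*Proof.* For (6), replace $n_p(i)$ by $\bar n_p$ in (5). The cost is at most $\beta-\lambda$. The remaining averages of $f$ are at most $D^{*(2J+1)}(u)$ in absolute value, and their weights $N\bar n_p/M$ sum to at most one. The proof of (7) has three steps.

*Step 1: centering.* For $\mathbf i\in\mathbb Z_N^d$, let $A(\mathbf i)$ count the times $t$ with $(\sigma(t),\dots,\sigma(t+d-1))=\mathbf i$. Call $\mathbf i$ near if every $i_k$ is within $J$ of $i_1$. Put
$$\bar A(\mathbf i)=\frac1N\sum_sA(i_1+s,\dots,i_d+s)$$
for near $\mathbf i$, and $\bar A(\mathbf i)=0$ otherwise. Let $B=A-\bar A$. Then $B$ sums to zero over the translates of any near tuple, so $\sum AB=\sum B^2$.

An integer valued variable $X$ with an independent copy $X'$ has
$$\operatorname{Var}X=\tfrac12E(X-X')^2\ge\tfrac12E|X-X'|\ge\tfrac12E|X-EX|.$$
Apply this to $A$ on the translates of each near tuple. On the other tuples $B$ is an integer. We get $\sum B^2\ge\frac12\sum|B|$. The sum $M^{-1}\sum|B|$ includes every contribution to $\beta$ except that of windows that repeat an index. Therefore
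$$\beta(d,J)\le\frac2M\sum AB+d^2\max_{\ell<d}\gamma_\ell.\tag{8}$$

*Step 2: a random row.* The entries will have $n=\lceil\log_2N\rceil$ binary digits. Note that $|B|\le R$, and that at most $K_0=R+(2J+1)^{d-1}$ tuples with $B\ne0$ have a given value in a given coordinate. Put $\kappa=1/(RK_0)$.

Toss a fair coin at each site. Call $i$ active if it shows heads and the preceding $J$ sites show tails. This has probability $a=2^{-J-1}$, and active sites are more than $J$ apart. Let the digits $x_i^k$, $2\le k\le n$, be independent fair signs. Given these and the coins, let the $x_i^1$ be independent with means
$$\theta_i=\kappa\,1_{i\text{ active}}\sum_{i_2,\dots,i_d}B(i,i_2,\dots,i_d)\prod_{k=2}^dx^k_{i_k}\in[-1,1].$$

A window $W$ of $J$ consecutive sites has at most one active site. Hence its digits have density
$$1+a\kappa\sum_{\mathbf i\in W^d}B(\mathbf i)\prod_{k=1}^dx^k_{i_k}$$
with respect to the uniform law. Every tuple in $W^d$ is near, so the sum vanishes when we average over the position of $W$. A window at a uniform position is therefore exactly uniform on the grid. On the other hand $E\prod_kx^k_{i_k}=a\kappa B(\mathbf i)$ for every $\mathbf i$, and so
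$$ET_d=\frac{a\kappa}M\sum AB.$$

A second random row, with all $n$ digits independent, also has uniform windows, and it has $ES_\ell=\gamma_\ell$. By (8), for one of these two rows, one statistic $T\in\{T_d,S_1,\dots,S_{d-1}\}$ has $ET\ge c'\beta(d,J)$, where $c'=c'(d,J,R)>0$.

*Step 3: rounding.* Form a vector $F$ with one coordinate equal to $MT$. For each $k\le J$ and each dyadic box in $[0,1)^k$ with sides at least $2^{-n}$, give it a coordinate equal to $(n+1)^{-k}$ times the number of input $k$-tuples in that box. Each tuple lies in $(n+1)^k$ such boxes. So $F$ is a sum of terms of $\ell^1$ norm one, with a term for each $t$ and a term for each pair $(i,k)$.

The independent variables are the coins, the vectors $(x_i^2,\dots,x_i^n)$, and one threshold per site that generates $x_i^1$. Since $\theta_i$ takes finitely many values, the thresholds can have finite range. Each $u_i$ involves boundedly many variables, each variable affects boundedly many $u_i$, and each $u_i$ enters at most $J^2+Rd$ terms. Thus Lemma 3 applies with $K=K(d,J,R)$.

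It gives a row with $T\ge c'\beta-2K^3/M$, which yields (7) by (2). In this row every dyadic box count is within $2K^3(n+1)^k$ of $N$ times the volume. An anchored half open box with corners on the grid is a disjoint union of at most $n^k$ dyadic boxes. Any anchored box lies between two of these whose volumes differ by at most $k/N$. Hence
$$ND^{*k}(u)\le2K^3(n+1)^{2k}+k,$$
which gives (1) for $N\ge N_0$. □

A *rate* is a sequence $\epsilon_N\to0$ with $N\epsilon_N/(\log N)^k\to\infty$ for every $k$. Examples are $N^{-0.99}$, $N^{-1/2}$ and $1/\log\log N$. An array *has rate* $\epsilon_N$ if $D^{*d}=O(\epsilon_N)$ for each fixed $d$.

**Theorem 2.** *For a rearrangement $\sigma$ and a rate $\epsilon_N$, the following are equivalent.*

*(a) The output has rate $\epsilon_N$ whenever the input does.*

*(b) The output has rate $\epsilon_N$ whenever the input has low discrepancy.*

*(c) For every $d\ge 2$ there is a $J$ with $\beta(d,J)=O(\epsilon_N)$.*

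*Proof.* By (6), (c) implies (a), and clearly (a) implies (b).

Suppose that (c) fails for some $d$. Fix $J$ and take $c\le1$ and $C$ from Lemma 4. There are arbitrarily large $N$ with $c\beta(d,J)\ge2J\epsilon_N$. We claim that $c\beta\ge2C/M$ once such an $N$ is large. If $M>N/2$, this follows from $N\epsilon_N\to\infty$. If $M\le N/2$, then $\bar n_p\le1/2$ and
$$\sum_i|n_p(i)-\bar n_p|=2\bar n_p\,\#\{i:n_p(i)=0\}\ge N\bar n_p .$$
Then $\beta\ge1$, and the claim follows from $M\to\infty$.

So we can choose $N_1<N_2<\cdots$ and rows of length $N_J$ that satisfy (1) for $k\le J$ and have $D^{*d}(v)\ge J\epsilon_{N_J}$. They form a low discrepancy array, and (b) fails. □

**Corollary 2.** *An injective rearrangement preserves the rate $\epsilon_N$ if and only if there is a bounded sequence of nonzero integers $j_N$ with*
$$\#\{t:\Delta_t=j_N\}=N-O(N\epsilon_N).\tag{9}$$
*Otherwise there is a low discrepancy input for which the error of the sampler (3), after rearrangement, is not $O(\epsilon_N)$.*

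*Proof.* Let $\rho_j=N^{-1}\#\{t:\Delta_t=j\}$ and $\rho=\max_{0<|j|\le J}\rho_j$. With $\lambda=\lambda(2,J)$,
$$\beta(2,J)=\lambda+\frac NM\sum_{0<|j|\le J}2\rho_j(1-\rho_j)\ge\lambda+2(1-\lambda)(1-\rho)\ge1-\rho.$$
So if (9) fails, then (c) fails with $d=2$. Because $\gamma_1=0$, the statistic in Lemma 4 can be taken to be $T_2$, which is the sampler's error up to $O(1/M)$.

If (9) holds with $|j_N|\le J$, then $M=N-O(N\epsilon_N)$, and all but $O(N\epsilon_N)$ windows have the pattern $(0,j_N,\dots,(d-1)j_N)$. Hence $\beta(d,dJ)=O(\epsilon_N)$. □

Without the rearrangement, that same input gives the sampler an error of $O((\log N)^5/N)$.

## 6. Entropy of the jump sequence

The arrays $e_j$ list the jumps by input position. It would be more convenient to list them by time. Say that *the jumps have zero entropy* if the array $(1_{\Delta_t=j})_{t\in\mathbb Z_M}$ has zero entropy for every $j$. Say that they have a *$\varphi$-moment* if $M^{-1}\sum_t\varphi(|\Delta_t|)$ is bounded.

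Comparing the two orders is a finite version of comparing entropies under orbit equivalence. The next two theorems parallel the rigidity results of Belinskaya (1968) and Kerr and Li (2024), and the flexibility results of Correia (2025). We prove them directly.

**Theorem 3.** *Let $\sigma$ be injective with $\liminf M/N>0$.*

*(a) If the jumps have a $\log(1+x)$-moment and zero entropy, then $\sigma$ preserves the CUD property.*

*(b) If the jumps have a first moment and $\sigma$ preserves the CUD property, then the jumps have zero entropy.*

*Proof.* Either moment condition gives tightness. We may work along a subsequence on which the relevant limit processes exist.

(a) By Fatou's lemma the limiting jump distribution has a finite logarithmic moment, and hence finite entropy. The limiting jump process, truncated at $J$, has entropy rate zero by (E1). The part removed has entropy tending to zero as $J\to\infty$. So the whole process has entropy rate zero.

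Given small $\eta>0$, take $L$ so large that $L$ consecutive jumps have entropy at most $\eta^2L$. By Markov's inequality, some set $\mathcal W$ of at most $e^{\eta L}$ words of length $L$ has probability at least $1-\eta$. For large $N$ and a suitable residue $s$, the blocks that start at times $t\equiv s\pmod L$ and have $(\Delta_t,\dots,\Delta_{t+L-1})\in\mathcal W$ cover all but $2\eta M$ times.

Let $g$ record the word of each such block at position $\sigma(t)$, and be blank elsewhere. At most a fraction $1/L$ of its entries are not blank, so $h(g)\le H_2(1/L)+\eta$. A fixed window function of $g$ reconstructs every arrow in the recorded blocks, so it agrees with $e_j$ outside a fraction $2\eta$ of the row. Letting $L\to\infty$ and $\eta\to0$ in (E1) and (E2) gives $h(e_j)=0$. Now apply Corollary 1.

(b) Let $\Gamma$ bound the mean of $|\Delta_t|$. Fix $j,J,K,L$ and let $\tau$ be a uniform time. Define
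$$V=(1_{\Delta_{\tau+l}=j})_{l<L},\qquad Y=(\Delta_{\tau+l}1_{|\Delta_{\tau+l}|>J})_{l<L}.$$
Let $X$ be the window of radius $KL$ about $\sigma(\tau)$ in the array $\sum_{0<|k|\le J}k\,e_k$. Outside an event of probability $\Gamma/K$, the $L$ jumps stay in this window. They can then be traced from $X$ and $Y$. Hence
$$H(V)\le H(X)+H(Y)+(1+\Gamma L/K)\log2 .$$

The law of the window at a uniform input position is a mixture giving weight $M/N$ to the law of $X$. By concavity, $H(X)$ is at most $N/M$ times the entropy of that window. In the limit $N\to\infty$ this is $o(L)$, by Corollary 1.

Each entry of $Y$ is nonzero with probability $q\le\Gamma/J$ and has mean absolute value at most $\Gamma$. Its entropy is therefore at most $H_2(q)+q\log(2e\Gamma/q)$. Divide by $L$ and let $N$, then $L$, then $J$ and $K$ tend to infinity. □

**Theorem 4.** *Part (a) of Theorem 3 fails if $\log(1+x)$ is replaced by any nonnegative nondecreasing $\varphi(x)=o(\log x)$. Part (b) fails if $x$ is replaced by any such $\varphi(x)=o(x)$. The counterexamples are permutations with tight jumps.*

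*Proof.* For (a) we adapt the construction of Grillenberger (1973). We define $q_k$ permutations of an interval of length $\ell_k$, called tiles of level $k$. At level zero take all $q_0=24$ permutations of $\ell_0=4$ points.

To make a tile of level $k+1$, cut an interval of length $\ell_{k+1}=s_kq_k\ell_k$ into $s_k$ rounds, each with $q_k$ slots of length $\ell_k$. In each round, assign the level $k$ tiles to the slots by any bijection. Read the rounds from left to right. Within a round, visit the slots in the order given by a fixed list of the level $k$ tiles, and read each slot according to its tile. Then $q_{k+1}=(q_k!)^{s_k}$, so
$$\frac{\log q_k-1}{\ell_k}\le\frac{\log q_{k+1}}{\ell_{k+1}}\le\frac{\log q_k}{\ell_k}.$$
As $\sum1/\ell_k\le6/23$, we get $\ell_k/2\le\log q_k\le\ell_k$. For $N=\ell_K$ let $\sigma$ be any tile of level $K$.

For $K>k$ the jumps agree with a fixed sequence of period $q_k\ell_k$, except at a fraction $1/\ell_k$ of the times. So they are tight and have zero entropy. A jump between level $k$ slots of one level $k+1$ tile has size at most $2q_k\ell_k$, as does the closing cyclic jump when $k=K-1$. The $\varphi$-moment is thus at most
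$$\varphi(4)+\sum_k\varphi(2\ell_ke^{\ell_k})/\ell_k,$$
which is finite if the $s_k$ grow fast enough.

Let $g_i$ be the level zero tile that covers position $i$. By induction, the restriction of $g$ to a level $k$ slot determines its tile, and the $q_k$ tiles are equally frequent. A window of length $2\ell_k$ contains a whole slot, so its entropy, even given its position modulo $\ell_k$, is at least $\log q_k$. Hence $h(g)\ge1/4$. But $g$ is a window function of $i\bmod4$ and the $e_j$ with $|j|\le3$. So some $h(e_j)>0$, and $\sigma$ does not preserve the CUD property.

For (b), choose positions $a_1\ge2$ and $a_{k+1}\ge a_k+2$, and let $N=2^K$. Number binary digits from the least significant, starting at zero. The digits of $i\in\{0,\dots,N-1\}$ in positions $a_k$ form its *pass*, and the remaining digits form its *label* $y(i)$. Fix a normal binary sequence $(z_l)$. Let $\sigma$ take the passes one after another. In each pass it visits the labels in increasing order, except that it swaps $2l$ and $2l+1$ when $z_l=1$. At even times the jumps spell out $z$, so they have positive entropy.

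At most a fraction $2^{k-a_k}$ of the steps carry past position $a_k$, counting changes of pass. A step for which $a_k$ is the last such position has cyclic size at most $2^{a_k+3}$. So the jumps are tight, and the $\varphi$-moment is at most
$$\varphi(3)+\sum_k2^{k-a_k}\varphi(2^{a_k+3}),$$
which is finite if the $a_k$ grow fast enough.

Let $g_i=z_{\lfloor y(i)/2\rfloor}$. An aligned block of length $2^{a_k}$ is determined by $2^{a_k-k}$ bits, so $h(g)=0$. Outside a fraction $2^{k-a_k}$ of the row, $e_j$ is a window function of $g$ and $i\bmod2^{a_k}$. Hence $h(e_j)=0$, and $\sigma$ preserves the CUD property. □

## 7. Infinite sequences and normal numbers

An infinite sequence is CUD when its prefixes form a CUD array. A sequence of digits in $\mathbb Z_b$ is *normal* when every word of length $d$ has frequency $b^{-d}$, for every $d$. We use the same term for arrays of digits. Call a sequence $(z_t)$ *tight* if the upper density of $\{t:|z_t|>J\}$ tends to zero as $J\to\infty$.

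For an injection $\sigma:\mathbb N\to\mathbb N$, let $e^{j,K}$ be the following array. Its $M$th row has length $KM$ and marks the $i$ for which $\{i,i+j\}=\{\sigma(t),\sigma(t+1)\}$ for some $t\le M$.

**Theorem 5.** *Let $\sigma:\mathbb N\to\mathbb N$ be injective and let $b\ge2$. The following are equivalent.*

*(a) $u\circ\sigma$ is CUD for every CUD sequence $u$.*

*(b) $x\circ\sigma$ is normal for every normal sequence $x$ in base $b$.*

*(c) The sequences $\sigma(t)/t$ and $\sigma(t+1)-\sigma(t)$ are tight, and $h(e^{j,K})=0$ for all $j,K\ge1$.*

*Proof.* Assume (c). The pairs $\{\sigma(t),\sigma(t+1)\}$, $t\le M$, are the edges of a simple path. So for a pattern $p$, the tuple $i+p$ is an output window or the reversal of one exactly when its consecutive pairs are edges. Within $[1,KM]$ the indicator of this event is a window function of finitely many $e^{j,K}$, and it has zero entropy.

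By tightness, such tuples with $p\in\mathcal P(d,J)$ account for all but a small fraction of the windows and their reversals, once $J$ and $K$ are large. The argument following (5) now shows that windows and reversals together are equidistributed. By Lemma 1, the random row that is $(v_1,\dots,v_M)$ or its reversal, with equal probability, is WCUD. Hence $v$ is CUD, which is (a).

Assume (a). If $x$ is normal and the $z_i$ are IID uniform, then $u_i=(x_i+z_i)/b$ is almost surely CUD, by the strong law for bounded finitely dependent variables. The leading digits of $u\circ\sigma$ are $x\circ\sigma$, so (b) holds.

Assume (b), and suppose first that $\sigma(t)/t$ is not tight. Then there are $\eta>0$ and $M_k\to\infty$ such that
$$Z_k=\{\sigma(t):t\le M_k,\ \sigma(t)>2^kt\}$$
has at least $\eta M_k$ elements. Each $Z_k$ is finite and has at most $2^{-k}n$ elements in $[1,n]$, so $Z=\bigcup Z_k$ has density zero. Overwrite a normal sequence on $Z$, once with zeros and once with ones. Both inputs are normal, but the outputs cannot both have the right frequency of zeros. So $\sigma(t)/t$ is tight.

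Suppose that another part of (c) fails, and put
$$U_M=\frac1M\sum_{t\le M}\cos\bigl(2\pi(x_{\sigma(t+1)}-x_{\sigma(t)})/b\bigr).$$
We claim that for some $K$ and $\eta>0$, and infinitely many $M$, there are random digits $x_1,\dots,x_N$, with $N=KM$, having two properties. A window of any fixed length at a uniform position is asymptotically uniform. And $EU_M\ge\eta$ when the digits beyond $N$ are IID uniform.

If the jumps are not tight, then for large $K$ and along a subsequence, a positive fraction of the edges lie in $[1,KM]$ and have lengths tending to infinity. Keep those whose time has the more common parity, so that they are disjoint. Make the two digits on each of these edges equal, and let the digits otherwise be independent and uniform. Every term of $U_M$ has mean $0$ or $1$, and the claim follows.

If $h(e^{j,K})>0$, take $\mu_i$ from Lemma 2 and let $0<\delta\le1/b$. Let $x_1,\dots,x_j$ be IID uniform. For $i+j\le N$ put $x_{i+j}=x_i+y_i \pmod b$, using independent $y_i$ with
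$$\Pr(y_i=a)=(1-\delta\mu_i)/b+\delta\mu_i1_{a=0}.$$
Every nontrivial Fourier coefficient of $y_i$ equals $\delta\mu_i$. Any $j$ consecutive digits are uniform and independent of $y$. So a nontrivial character of a window has mean $0$ or $\delta^{|S|}\prod_{s\in S}\mu_{i+s}$ with $S\ne\emptyset$, and (4) gives asymptotic uniformity.

An edge $\{i,i+j\}\subset[1,N]$ contributes a term of mean $\delta\mu_i$ to $U_M$. Every other term has mean at most $\delta^2$ in absolute value. Thus $EU_M\ge Kc\delta-\delta^2-o(1)$, and a small $\delta$ proves the claim.

It remains to splice these rows together. By Lemma 1, applied after appending IID tails, and the Borel–Cantelli lemma, independent rows at sparse enough $M_1<M_2<\cdots$ almost surely form a normal array. Put $N_k=KM_k$ and $\alpha=\eta/(8K)$. We may require $\alpha N_{k+1}$ to exceed $N_k$ and every $\sigma(t)$ with $t\le M_k+1$. Take $x_i$ from row $k$ when $\alpha N_k<i\le N_k$, and from an independent IID sequence otherwise.

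Indicators of intervals have zero entropy. So by (E3), the word counts in any interval of row $k$ are correct to within $o(N_k)$, and $x$ is almost surely normal. Then (b) gives $EU_{M_k}\to0$. But the splicing changes the mean of at most $2\alpha N_k$ terms of $U_{M_k}$, so
$$EU_{M_k}\ge\eta-4\alpha K=\eta/2.$$
This contradiction proves (c). □

For increasing $\sigma$, condition (c) reduces to the Kamae–Weiss condition.

## 8. Examples

**Permuting within blocks.** Tribble and Owen (2008, Theorem 6) apply one permutation within consecutive blocks of fixed length in Liao's sequence. The arrays $e_j$ are then periodic, so this operation preserves every WCUD array. If the permutation varies from block to block, Corollary 1 shows that it is safe exactly when the sequence of permutations has zero entropy. A fixed permutation other than the identity has periodic, nonconstant jumps. By Corollary 2 it preserves no rate. Likewise, keeping every second number preserves consistency but no rate.

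**Rows and columns.** Write the input by rows into a matrix with a fixed number $m\ge2$ of columns, and read it by columns. All but $m$ jumps equal $m$, so every rate is preserved. The inverse operation fills by columns and reads by rows. Its jumps are of order $N$, and it does not even preserve consistency. Thus the safe permutations do not form a group.

This failure occurs for standard generators. Take $u_i=(a^i\bmod P)/P$ with $a$ a primitive root of the prime $P$, and let $m$ be an even divisor of $P-1$. Since $a^{(P-1)/2}\equiv-1$, columns $k$ and $k+m/2$ sum to one, whatever the multiplier.

**Several passes.** Tribble and Owen (2008, Section 7) run through their generator $m$ times, so that each index begins exactly one $m$-tuple of the output. Here $R=m$, and at most $m$ jumps differ from $1$. Follow this by any fixed permutation within the $m$-tuples. Apart from boundedly many windows, the pattern of a window depends only on where in a tuple it starts. Each such starting place occurs once at every input index. Hence $\beta(d,d+2m)=O(1/N)$, and the combined operation preserves every rate.

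So a block permutation that preserves no rate after one pass preserves all of them after $m$ passes. This gives a worst case justification for the extra passes.

## 9. Discussion

This paper has classified the rearrangements with bounded reuse that preserve the CUD property, and those that preserve a rate. The first requires pattern counts of zero entropy, and the second requires nearly constant ones.

The bound on reuse cannot be relaxed in Theorem 1. Let $R_N\to\infty$ arbitrarily slowly, and concatenate $R_N$ independent uniform permutations. For a fixed string in $\mathbb Z_b^N$, the frequency of a word of length $d$ in the output has mean within $O(d^2/N)$ of the product of its digit frequencies. A transposition changes it by at most $2d/(R_NN)$. By Azuma's inequality it deviates from its mean by $\eta$ with probability at most $2\exp(-\eta^2R_NN/(8d^2))$.

This survives a union bound over all $b^N$ strings and $b^d$ words. Letting $b$, $d$ and $1/\eta$ grow slowly, we obtain a fixed map that takes every array with $D^{*1}\to0$ to a CUD array. It does so for $u_i=i/N$, so its jumps are not tight. We have not classified maps with unbounded reuse, or random rearrangements such as Liao's.

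Our negative results concern the worst case over inputs, and a particular generator may tolerate a rearrangement that some other input does not. Theorem 2 concerns discrepancies in each fixed dimension, and an error rate for a sampler with long memory needs further information. What the theorem shows is that convergence rates for a generator's overlapping tuples carry over to very few other orders. For any other order, the numbers should be assessed as the sampler will read them.
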